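\documentclass[english,12pt,fleqn]{article}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Req}{R^{\mathrm{eq}}}

\title{\bf On the price of affine equivariance in ICA under the minimum distance index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unmixing matrix estimates in independent component analysis (ICA) are commonly required to be affine equivariant. They are compared with the minimum distance index, an affine invariant loss with values between zero and one. We ask whether the requirement is harmless under this loss. With $p$ sources and $n$ observations, it costs asymptotically nothing if $p^3/n\to0$. If $n/p\to1$, it can cost almost the whole range of the index. In that regime, for sources with any bounded density, the index of every affine equivariant estimate tends to one. Yet for sufficiently sparse sources, which include contaminated normal distributions, we construct a non-equivariant estimate whose index is as close to zero as we please, uniformly over all nonsingular mixing matrices. The estimate uses no information on the mixing matrix. It works by discarding some of the observed variables.
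\end{abstract}

\section{Introduction}

We consider the independent component (IC) model
\begin{equation}\label{model}
x=\Omega z,
\end{equation}
where the $p\ge2$ components of $z$ are independent and have a common distribution $F$ with mean zero. About the $p\times p$ mixing matrix $\Omega$ we know only that it is nonsingular. Let $\mathcal C$ be the group generated by the permutation matrices and the nonsingular diagonal matrices, and write $\Gamma_1\sim\Gamma_2$ if $\Gamma_1=C\Gamma_2$ with $C\in\mathcal C$. The task in independent component analysis (ICA) is to estimate $\Omega^{-1}$ up to this equivalence.

Ilmonen, Nordhausen, Oja and Ollila (2012) give a framework for this task with two ingredients. Their Definition 2.1 makes affine equivariance a part of the notion of an IC functional. Their minimum distance index $\hat D$, see also Ilmonen et al.\ (2010), measures the error of an estimate $\hat\Gamma$ through the gain matrix $\hat\Gamma\Omega$. The two ingredients fit together well: the performance of an equivariant estimate does not depend on $\Omega$, a property stressed by Cardoso and Laheld (1996). An estimate that is not equivariant can of course do better at some mixing matrices. Can it do substantially better at \emph{all} of them?

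We show that it can, and by the largest possible margin. For every $\alpha>0$ there are a contaminated normal distribution $F$ and a number $\gamma>1$ such that, for all large $p$ and $p\le n\le\gamma p$,
\begin{itemize}
\item every affine equivariant estimate has $E\hat D^2\ge1-\alpha$ at every $\Omega$, and
\item there is an estimate with $E\hat D^2\le\alpha$ at every $\Omega$.
\end{itemize}
The second statement involves no bound on the condition number of $\Omega$. It is already true for $n=p$, when the data matrix is square and every nonsingular matrix of source values reproduces the data exactly.

That invariance can conflict with minimaxity is classical. The Hunt--Stein theorem needs an amenable group, and the general linear group is not amenable; see Bondar and Milnes (1981). Examples in which invariant procedures fail badly have been constructed for this group by Stein, see Lehmann and Romano (2005), and for free groups by Peisakoff (1950) and Stone (1976). In normal covariance estimation, James and Stein (1961) improved uniformly on the best affine equivariant estimate by keeping only equivariance under triangular matrices. We borrow this idea. Tyler (2010) showed that affine equivariant location and scatter statistics degenerate when $n\le p+1$. Chen and Cherapanamjeri (2023) study the cost of affine equivariance in robust mean estimation. Their lower bounds hold for all estimates under the Mahalanobis loss, so they compare two losses, whereas we compare two classes of estimates under one loss.

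In ICA, Auddy and Yuan (2023) showed for whitened data that the optimal sample size is of order $p$. Their upper bound needs $n\ge Cp$ with a large constant $C$. For sparse sources and an arbitrary nonsingular $\Omega$, Spielman, Wang and Wright (2012) recover the sources exactly as the sparse vectors in the span of the observed variables, and a sample size of order $p\log p$ suffices for a version of their method (Adamczak, 2016). We also search for sparse vectors. At our sample sizes, however, the span of all the variables is of no use, and we look for sparse vectors that are unusually \emph{close} to the span of a \emph{subset} of the variables. We know of no earlier separation between equivariant and general estimates in ICA, and of no earlier guarantee at $n=p$ that is uniform in $\Omega$.

The plan of the paper is the following. Section \ref{risks} defines the two risks and shows that they agree in large samples. Section \ref{lower} gives lower bounds for $n/p\to1$. The new estimate and the main result are in Section \ref{new}. The proofs of the theorems are collected in the Appendix.

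\section{Minimax and equivariant risks}\label{risks}

\subsection{Formal definitions}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\op}$ for the operator norm. A random sample from (\ref{model}) is an $n\times p$ matrix $X=Z\Omega^T$, where the entries of $Z$ are independent with distribution $F$. The columns $Z_1,\dots,Z_p$ of $Z$ are the sources.

An \emph{estimate} $\hat\Gamma=\hat\Gamma(X)$ is a $p\times p$ matrix without zero rows that depends measurably on $X$ and possibly on an independent randomization. It may use the knowledge of $F$. Its gain matrix $\hat G=\hat\Gamma\Omega$ satisfies
\begin{equation}\label{gain}
Z\hat G^T=X\hat\Gamma^T,
\end{equation}
and this equation determines $\hat G$ when $Z$ has rank $p$. The minimum distance index is $\hat D=D(\hat G)$, where
\begin{equation}\label{md}
(p-1)D^2(G)=\inf_{C\in\mathcal C}\|CG-I_p\|^2=p-\max_P\tr(P\tilde G),
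\qquad \tilde G_{ji}=\frac{G_{ji}^2}{\sum_lG_{jl}^2}.
\end{equation}
The maximum is over permutation matrices. The second equality and the bounds $0\le D\le1$ are from Lemma 4.1 and Theorem 4.1 of Ilmonen et al.\ (2012).

\begin{definition}
Let $n\ge p$. An estimate is \emph{affine equivariant} if $\hat\Gamma(XM^T)\sim\hat\Gamma(X)M^{-1}$ for all $X$ of rank $p$, all nonsingular $M$ and all values of the randomization.
\end{definition}

We ask for equivariance only up to $\sim$, which makes the class larger and our lower bound stronger. The class contains the sample versions of the two-scatter and deflation-based fastICA functionals, as well as the maximum likelihood estimate for known $F$.

\begin{definition}
The \emph{minimax risk} is
\[
R_{n,p}(F)=\inf_{\hat\Gamma}\ \sup_\Omega\ E\,D^2(\hat\Gamma\Omega),
\]
where the supremum is over all nonsingular matrices. The \emph{equivariant risk} $\Req_{n,p}(F)$ is the same infimum taken over affine equivariant estimates.
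\end{definition}

Neither risk changes if $F$ is rescaled, and $R_{n,p}(F)$ is nonincreasing in $n$.

\subsection{Large samples}

\begin{theorem}\label{free}
Let $n\ge p$, and let $F$ be continuous with variance one and fourth moment $\mu_4<\infty$. Let $\hat\Gamma$ be any estimate, and draw $\Omega$ at random with independent $N(0,1)$ entries. There is an affine equivariant estimate whose gain matrix has a distribution within total variation distance $2p\sqrt{(p+\mu_4)/n}$ of that of $\hat\Gamma\Omega$. In particular,
\[
0\le \Req_{n,p}(F)-R_{n,p}(F)\le 2p\sqrt{(p+\mu_4)/n}.
\]
\end{theorem}

Thus, if $p^3/n\to0$, every bound on $P(n\hat D^2>u)$ that holds uniformly in $\Omega$ is matched, up to $o(1)$, by an equivariant estimate. For fixed $p$, this justifies the restriction to equivariant estimates when the limiting distributions of $n\hat D^2$ are compared.

\section{Lower bounds in small samples}\label{lower}

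In this section $F$ is fixed and has variance one and a density bounded by $L\ge1$. We let $p\to\infty$ with $n\ge p$ and $n/p\to1$. Write $Z_{-i}$ for $Z$ without its $i$th column, and $Z_i^\circ$ for the residual of $Z_i$ after projection on $Z_1,\dots,Z_{i-1}$. The next lemma says that a source cannot be isolated if it is seen only through a residual of low dimension.

\begin{lemma}\label{hidden}
There is an absolute constant $c_1>0$ with the following property. Fix $\omega\ge1$ and put $\delta=c_1(L\omega)^{-3}$. Let $i>(1-\delta)p$, and let $G$ be a random $p\times p$ matrix without zero rows such that $ZG^T$ is a function of $Z_{-i}$, $Z_i^\circ$ and an independent randomization. Then, uniformly in $i$ and $G$,
\[
E\max_j\tilde G_{ji}\le\frac1{1+\omega^2}+o(1).
\]
\end{lemma}

An equivariant estimate sees $Z$ only through its column space, so the lemma applies to every source.

\begin{theorem}\label{eqfail}
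Under the above assumptions, $\Req_{n,p}(F)\to1$. Equivalently, $\hat D\to_P1$ for every sequence of affine equivariant estimates.
\end{theorem}

For a general estimate, the Hunt--Stein argument is available for the triangular group. It gives a bound for a small fraction of the sources only.

\begin{theorem}\label{allbound}
Under the above assumptions, $\liminf R_{n,p}(F)\ge c_1L^{-3}/2$.
\end{theorem}

We show next that the difference between these two bounds is real.

\section{A new estimate}\label{new}

\subsection{Sparse sources}

Fix a symmetric random variable $\zeta$ with $E\zeta^2=1$, $E\zeta^4<\infty$ and $P(\zeta=0)=0$.

\begin{definition}\label{sparse}
Let $0<\theta<1$ and $\rho\ge0$. A distribution $F$ with mean zero and a finite fourth moment is \emph{$(\theta,\rho)$-sparse} if there is a coupling in which $z$ has distribution $F$, $\xi$ is Bernoulli$(\theta)$ and independent of $\zeta$, and
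\[
E(z-\theta^{-1/2}\xi\zeta)^2\le\rho^2.
\]
\end{definition}

For normal $\zeta$, the contaminated normal distribution $(1-\theta)N(0,\rho^2)+\theta N(0,1/\theta)$ is an example. The case $\rho=0$ is the Bernoulli--Gaussian model of dictionary learning.

\subsection{Construction}

For $0<\alpha<1$, let $k_\alpha=\lfloor(1-\alpha)p\rfloor$, and let $V_\alpha\subset\mathbb R^n$ be the span of the first $k_\alpha$ columns of $X$.

The heuristic behind the estimate is as follows. Let $n\approx p$. A unit vector unrelated to the data has squared distance about $\eps$ from $V_\eps$. The vectors $n^{-1/2}Z_i$ have, on average over $i$, squared distance only about $\eps^2$, whatever $\Omega$ is. Many other vectors are equally close. But sparse vectors are few, and among them only those near a source should be so close.

The estimate depends on $\theta$ and on a tuning constant $\eps$. Put
\[
K=\eps^{-3},\qquad \eta=\eps^{1/28},\qquad s=\lfloor1.2\,\theta n\rfloor .
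\]
Consider the unit vectors of $\mathbb R^n$ that have at most $s$ nonzero entries, each of modulus at most $2K/\sqrt{\theta n}$. Let $\mathcal Y$ be a fixed $\eps$-net of this set, contained in it, with $|\mathcal Y|\le\binom ns(3/\eps)^s$.

\begin{enumerate}
\item Call $y\in\mathcal Y$ \emph{accepted} if $\dist^2(y,V_\eps)\le\eps^{3/2}$. Go through the accepted vectors in a fixed order, and keep a vector if its inner products with those already kept are at most $1/2$ in modulus. Stop if $p$ vectors have been kept.
\item Let $Y$ be the $n\times p$ matrix formed by the kept vectors, padded with zero columns. Obtain $\hat A$ from $Y$ by lowering all singular values that exceed $3$ to $3$.
\item Let $\hat\Pi$ be the orthogonal projection on $\{c\in\mathbb R^p:\hat Ac\in V_\eta\}$. Let $\hat\Gamma$ be the solution of
\[
X\hat\Gamma^T=\sqrt n\,\hat A\hat\Pi
\]
whose last $p-k_\eta$ columns vanish (the one of minimal norm, if there are several).
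\end{enumerate}

Finally, replace any zero rows of $\hat\Gamma$ by $(1,0,\dots,0)$. This cannot increase the infimum in (\ref{md}), and we ignore it from now on.

Steps 1 and 2 estimate the sources. It would not be enough to regress these estimates on $X$, because the smallest singular values of $n^{-1/2}Z$ tend to zero and would magnify their errors. Step 3 regularizes the regression in a way that needs no knowledge of $\Omega$.

\subsection{Asymptotic behavior}

\begin{theorem}\label{main}
There are constants $\eps_0>0$ and $C<\infty$, depending only on the distribution of $\zeta$, with the following property. Let $\eps\le\eps_0$, and let $F$ be a fixed $(\theta,\rho)$-sparse distribution with $\theta\le\eps^{52}$ and $\rho\le\eps^3$. If $p\to\infty$ and $n/p\to1$, then the above estimate satisfies
\[
\limsup\ \sup_\Omega\ E\,D^2(\hat\Gamma\Omega)\le C\eps^{1/28}.
\]
Consequently, $\limsup R_{n,p}(F)\le C\max(\theta,\rho)^{1/1456}$ for every $(\theta,\rho)$-sparse $F$.
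\end{theorem}

The theorem even allows $n<p$. Together with Theorem \ref{eqfail} it gives the result announced in the Introduction.

\begin{corollary}\label{gap}
Let $F_\theta=(1-\theta)N(0,\theta^2)+\theta N(0,1/\theta)$. For every $\alpha>0$ and every sufficiently small $\theta$, there are $\gamma>1$ and $p_0$ such that
\[
R_{n,p}(F_\theta)<\alpha\quad\mbox{and}\quad\Req_{n,p}(F_\theta)\ge1-\alpha
\qquad\mbox{for all $p\ge p_0$ and $p\le n\le\gamma p$.}
\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem \ref{main} and $R_{n,p}\le R_{p,p}$. If the second one failed for every $\gamma$ and $p_0$, it would fail along a sequence with $p\to\infty$ and $n/p\to1$. This contradicts Theorem \ref{eqfail}.
\end{proof}

\begin{remark}
By Theorems \ref{allbound} and \ref{main}, all limit points of $R_{p,p}(F_\theta)$ lie between $c\theta^3$ and $C\theta^{1/1456}$, with positive constants $c$ and $C$. The minimax risk thus decays like a power of $\theta$, while the equivariant risk tends to one for every $\theta$. We have not tried to optimize the exponents.
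\end{remark}

\begin{remark}
The subspaces $V_\alpha$ do not change under $X\to XM^T$ with $M$ lower triangular and nonsingular. The new estimate is therefore equivariant under these transformations, in particular under changes of units. It does depend on the order in which the variables are listed.
\end{remark}

\begin{remark}
The estimate is singular, but this is not essential. Let $n\ge p$, let $F$ be continuous, and let $X_0$ and $Z_0$ consist of the first $p$ rows of $X$ and $Z$. Adding $t(X_0^T)^{-1}$ to the matrix of Step 3 changes the gain matrix by $t(Z_0^T)^{-1}$, which does not depend on $\Omega$. For a sufficiently small, continuously distributed $t$, the result is almost surely nonsingular and obeys the same bound, by (\ref{last}) below.
\end{remark}

\section{Summary}

Affine equivariance is usually regarded as a natural requirement when nothing is known about the mixing matrix. Under the minimum distance index, this view is correct if $n$ is much larger than $p^3$. It is wrong if $n$ is close to $p$. There the equivariant risk can be arbitrarily close to one while the minimax risk is arbitrarily close to zero, in a model with smooth densities and all moments. A lower bound proved for IC functionals need not, therefore, be a lower bound for the ICA problem.

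Our estimate shows what is statistically possible and is not a practical method. Its first step searches a set of exponential size, and the constants in our proof are poor. We do not know whether a similar gain is possible in polynomial time, or how large the gap can be for sample sizes between $\gamma p$ and $p^3$.

\section*{Appendix}

We write ``whp'' for ``with probability tending to one''. Besides the inequalities of Pinsker, Hoeffding, Bernstein and Bennett, we use the following published results. In (F1)--(F3), $\sqrt nA$ is an $n\times p$ matrix with i.i.d.\ entries from a fixed distribution with mean zero and variance $\sigma^2$, and $n/p\to1$. The matrices $P$ are nonrandom and $p\times k$, with orthonormal columns and $k/p\to\kappa\in(0,1]$. The limits are in probability.

\begin{itemize}
\item[(F1)] If the fourth moment is finite, then $\|A\|_{\op}\to2\sigma$ (Yin, Bai and Krishnaiah, 1988).
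\item[(F2)] The empirical spectral distribution of $\sigma^{-2}P^TA^TAP$ tends to the Marchenko--Pastur law with ratio $\kappa$ (Silverstein, 1995, with population matrix $PP^T$). For $\kappa<1$ the mean of $1/x$ under this law is $1/(1-\kappa)$. For $\kappa=1$ the law gives mass $\pi^{-1}\int_0^t\sqrt{4-u^2}\,du\in(t/2,2t/\pi]$ to $[0,t^2]$, for $0<t\le1$.
\item[(F3)] If the fourth moment is finite and $\kappa<1$, then the smallest singular value of $AP$ tends to $\sigma(1-\sqrt\kappa)$ (the exact separation theorem of Bai and Silverstein, 1999, with population matrix $PP^T$).
\item[(F4)] If a random vector has independent coordinates with densities bounded by $L$, then its projection on an $m$-dimensional subspace has a density bounded by $(C_0L)^m$, where $C_0\ge1$ is absolute (Rudelson and Vershynin, 2015).
\item[(F5)] Let $v$ have independent centered coordinates with $P(|v_j|>u)\le2e^{-nu^2/9}$ for all $u>0$. For a fixed matrix $\Psi$ and an absolute constant $c>0$,
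\[
P\big(v^T\Psi v>E(v^T\Psi v)+1\big)\le2\exp\big(-c\min(n^2/\|\Psi\|^2,\ n/\|\Psi\|_{\op})\big).
\]
This is the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\end{itemize}

For $X$ of rank $p$, let $Q$ be an $n\times p$ matrix whose columns are an orthonormal basis of the column space of $X$, chosen as a measurable function of that space. This space is also the column space of $Z$.

\subsection*{The Proof of Theorem \ref{free}}

Let $N$ be an independent $p\times p$ matrix of standard normal variables, and put $X^*=\sqrt n\,QN^T$. Define $\Gamma^*$ by $X\Gamma^{*T}=X^*\hat\Gamma(X^*)^T$. The right side does not change under $X\to XM^T$, so $\Gamma^*$ is affine equivariant. By (\ref{gain}), its gain matrix is the same function of $(Z,X^*)$ as $\hat G$ is of $(Z,X)$. It therefore suffices to compare the conditional distributions of $X$ and $X^*$ given $Z$, with $\Omega$ random as in the statement.

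In the basis $\sqrt n\,Q$, the columns of $X^*$ are i.i.d.\ $N_p(0,I_p)$. Those of $X$ are i.i.d.\ $N_p(0,S)$, where $S=Q^TZZ^TQ/n$ has the same eigenvalues $s_j$ as $Z^TZ/n$. If $\|S-I_p\|\le1/2$, the Kullback--Leibler divergence of the second sample from the first is
\[
\frac p2\sum_j(s_j-1-\log s_j)\le\frac p2\|S-I_p\|^2 .
\]
By Pinsker's inequality, the total variation distance is then at most $2\sqrt p\,\|S-I_p\|$. This bound is trivial if $\|S-I_p\|>1/2$. Finally,
\[
E\|S-I_p\|^2=\frac{p(p-1)+p(\mu_4-1)}n\le\frac{p(p+\mu_4)}n .
\]
The claim on the risks follows, since $0\le D^2\le1$ and an average over $\Omega$ is at most the supremum.

\subsection*{The Proof of Lemma \ref{hidden}}

Put $q=10C_0L\omega$ and $t=(eq)^{-2}$. As $\delta$ is a multiple of $q^{-3}$, we can choose $c_1$ so that, for all $L,\omega\ge1$,
\begin{equation}\label{delta}
\delta\le t/10\qquad\mbox{and}\qquad2\delta\log\big(q/\sqrt{2\delta}\big)\le t/8 .
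\end{equation}
Let $E_0$ be the orthogonal complement of $Z_1,\dots,Z_{i-1}$. For large $p$, its dimension $d=n-i+1$ is at most $2\delta n$. Let $E_*$ be the span of the eigenvectors of $Z_{-i}Z_{-i}^T$ with eigenvalues at most $t^2n$. By (F2), $\dim E_*\ge tn/2$ whp. On this event, choose a subspace $E_1\subset E_*\cap E_0^\perp$ of dimension $m=\lceil tn/4\rceil$, as a function of $Z_{-i}$. Let $\Pi_1$ be the projection on $E_1$. We condition on $Z_{-i}$ and on the randomization.

Let $u_j=\sum_lG_{jl}Z_l$ be the $j$th column of $ZG^T$. The number $G_{ji}$ is the coefficient of $Z_i^\circ$ when $u_j$ is expanded in the basis $(Z_{-i},Z_i^\circ)$. Hence $u_j/G_{ji}$, when defined, is a function of $Z_i^\circ$. If $\tilde G_{ji}\ge1/(1+\omega^2)$, then $u_j/G_{ji}-Z_i=Z_{-i}h$ with $\|h\|\le\omega$, and so
\[
\|\Pi_1Z_i-\Pi_1u_j/G_{ji}\|\le t\omega\sqrt n .
\]
Moreover, $\|Z_i^\circ\|^2\le\|Z_i\|^2\le2n$ whp.

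The pair $(Z_i^\circ,\Pi_1Z_i)$ is the projection of $Z_i$ on $E_0\oplus E_1$. Suppose that $\|Z_i^\circ\|^2\le2n$ and $\max_j\tilde G_{ji}\ge1/(1+\omega^2)$. Then the first component lies in a ball of radius $\sqrt{2n}$. The second one lies in one of $p$ balls of radius $t\omega\sqrt n$, whose centers are determined by the first. A ball of radius $u$ in $\mathbb R^d$ has volume at most $(5u/\sqrt d)^d$. By (F4), Fubini's theorem and (\ref{delta}), the conditional probability of this event is at most
\[
p\,(C_0L)^{d+m}\big(5\sqrt{2n/d}\big)^d\big(5t\omega\sqrt{n/m}\big)^m
\le p\,\big(q\sqrt{n/d}\big)^de^{-m}\le p\,e^{-tn/8}.
\]
This bound tends to zero. Neither it nor the probabilities of the two exceptional events depend on $i$ or $G$.

\subsection*{The Proof of Theorem \ref{eqfail}}

Write $X=QM^T$. Equivariance and (\ref{gain}) give $\hat G\sim G$, where $ZG^T=Q\hat\Gamma(Q)^T$. Fix $i$ and relabel the sources so that source $i$ comes last. The column space of $Z$, and hence $Q$, is a function of the other sources and the residual of this one. Lemma \ref{hidden} therefore applies to each source, and by (\ref{md}),
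\[
(p-1)E\hat D^2\ge p-\sum_{i=1}^pE\max_j\tilde G_{ji}\ge p\Big(1-\frac1{1+\omega^2}-o(1)\Big).
\]
The error term does not depend on the estimate, and $\omega$ is arbitrary.

\subsection*{The Proof of Theorem \ref{allbound}}

We use almost invariant priors on the unit lower triangular matrices. Let $\Omega_1$ be such a matrix with independent $N(0,1)$ entries below the diagonal. Put $\Omega_h=\Delta_h\Omega_1\Delta_h^{-1}$, where $\Delta_h=\mathrm{diag}(h,h^2,\dots,h^p)$. For a fixed unit lower triangular $\Lambda$,
\[
\Omega_h\Lambda=\Delta_h\,\Omega_1(\Delta_h^{-1}\Lambda\Delta_h)\,\Delta_h^{-1},
\qquad\mbox{and}\qquad\Delta_h^{-1}\Lambda\Delta_h\to I_p\quad\mbox{as }h\to\infty .
\]
The entries below the diagonal of $\Omega_1(\Delta_h^{-1}\Lambda\Delta_h)$ are jointly normal, with means and covariances tending to those of $\Omega_1$. The total variation distance between the distributions of $\Omega_h\Lambda$ and $\Omega_h$ thus tends to zero.

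By Gram--Schmidt, $Z=Z^\circ\Lambda^T$, where $Z^\circ=(Z_1^\circ,\dots,Z_p^\circ)$ and $\Lambda=\Lambda(Z)$ is unit lower triangular. With $\Omega=\Omega_h$ the data are $X=Z^\circ(\Omega_h\Lambda)^T$. Put $X^*=Z^\circ\Omega_h^T$, and define $G$ by $ZG^T=X^*\hat\Gamma(X^*)^T$. For fixed $n$ and $p$, the total variation distance between $(Z,X)$ and $(Z,X^*)$ tends to zero as $h\to\infty$. Hence $ED^2(\hat G)-ED^2(G)\to0$.

For every $i$, the whole matrix $Z^\circ$ is a function of $(Z_{-i},Z_i^\circ)$. We apply Lemma \ref{hidden} with $\omega=1$, treating $\Omega_h$ as a part of the randomization. Uniformly in $h$ and $\hat\Gamma$,
\[
(p-1)ED^2(G)\ge\sum_{i>(1-\delta)p}\big(1-E\max_j\tilde G_{ji}\big)\ge\delta p\,\big(1/2-o(1)\big),
\]
where $\delta=c_1L^{-3}$. Let first $h\to\infty$ and then $p\to\infty$.

\subsection*{The Proof of Theorem \ref{main}}

It suffices to prove the bound along an arbitrary sequence of nonsingular matrices $\Omega$. The constants $C$ depend only on the distribution of $\zeta$, and $\eps$ is assumed small in terms of that distribution. The $o(1)$ terms refer to $p\to\infty$ with $\eps$, $\theta$ and $F$ fixed. Put
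\[
\lambda=\eps^4,\qquad\tau=\eps^{11},\qquad r=9\tau^{-2},\qquad H=\theta\log(1/\theta)\le\eps^{51}.
\]
For large $p$ we have $|\mathcal Y|\le(7/(\theta\eps))^s\le e^{2Hn}$.

Let $A=Z/\sqrt n$, and let $W_\alpha\subset\mathbb R^p$ be the span of the first $k_\alpha$ rows of $\Omega$. Then $W_\alpha$ is nonrandom, $\dim W_\alpha=k_\alpha$ and $V_\alpha=AW_\alpha$. Write $k=k_\eps$, and let the columns of the $p\times k$ matrix $P$ be an orthonormal basis of $W_\eps$.

\paragraph{Part 1: Reduction to bounded sparse entries.}
Clip $\zeta$ to $[-K/2,K/2]$ and rescale the result to variance one. This gives a symmetric variable $\zeta'$ with $|\zeta'|\le K$ and $E(\zeta-\zeta')^2\le16E\zeta^4/K^2$. Choose $a\in(0,1]$ with $P(|\zeta|\ge a)\ge0.9$. Then also $P(|\zeta'|\ge a)\ge0.9$.

Use the coupling of Definition \ref{sparse} independently for all entries, and let $B=(b_1,\dots,b_p)$ be the $n\times p$ matrix with entries $\xi\zeta'/\sqrt{\theta n}$. The entries of $\sqrt n(A-B)$ have mean zero, a finite fourth moment and standard deviation at most $C\eps^3$. The following statements hold whp.

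\begin{itemize}
\item[(a)] $\|A\|_{\op}\le3$, $\|B\|_{\op}\le3$ and $\|A-B\|_{\op}^2\le\lambda$.
\item[(b)] $\|Aw\|\ge\alpha\|w\|/3$ for all $w\in W_\alpha$, for $\alpha=\eps$ and for $\alpha=\eta$.
\item[(c)] $\tr(P^TB^TBP+\lambda I_k)^{-1}\le n/\eps$, and $A^TA$ has at most $\eta^3p$ eigenvalues below $\eta^6$.
\item[(d)] All entries of $B^TB-I_p$ are at most $n^{-1/3}$ in modulus.
\item[(e)] Every $b_i$ has at most $s$ nonzero entries, and at least $0.8\,\theta n$ entries of modulus at least $a/\sqrt{\theta n}$. The supports of two different columns share at most $2\theta^2n$ points.
\end{itemize}

Here (a)--(c) follow from (F1)--(F3). Statements (d) and (e) follow from Hoeffding's inequality and a union bound over pairs of columns.

Define the ridge residual
\[
\Phi(y)=\min_{w\in W_\eps}\big(\|y-Bw\|^2+\lambda\|w\|^2\big)=y^T\Theta y,
\qquad\Theta=\lambda(BPP^TB^T+\lambda I_n)^{-1}.
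\]
Under (a) and (b),
\begin{equation}\label{compare}
\dist^2(y,V_\eps)\le2\Phi(y),\qquad\Phi(y)\le2\,\dist^2(y,V_\eps)+27\eps^2\|y\|^2 .
\end{equation}
The first inequality follows from $\|y-Aw\|\le\|y-Bw\|+\sqrt\lambda\|w\|$. For the second one, let $Aw$, $w\in W_\eps$, be the projection of $y$ on $V_\eps$. Then $\|w\|\le3\|y\|/\eps$ and $\Phi(y)\le2\|y-Aw\|^2+3\lambda\|w\|^2$.

\paragraph{Part 2: Most sources have a small residual.}
We show that, for large $p$,
\begin{equation}\label{true}
E\sum_{i=1}^p\Phi(b_i)=E\,\tr(B^T\Theta B)\le2\eps^2p .
\end{equation}
Suppose first that the entries of $B$ are $N(0,1/n)$, and complete $P$ to an orthogonal matrix $(P,P_\perp)$. We have $\tr(P^TB^T\Theta BP)\le\lambda k$. The matrix $BP_\perp$ is independent of $\Theta$. By the formula for the mean of an inverse Wishart matrix,
\[
E\,\tr(P_\perp^TB^T\Theta BP_\perp)=\frac{p-k}n\,E\,\tr\,\Theta\le\frac{p-k}n\Big(n-k+\frac{\lambda nk}{n-k-1}\Big).
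\]
The total is at most $(\eps^2+2\lambda+o(1))p$.

We pass to the actual $B$ by Lindeberg's method, replacing one entry at a time. The third derivative of $\tr(B^T\Theta B)$ with respect to an entry is a sum of a bounded number of traces of products. Each product contains a matrix of rank one and norm one, and at most five factors $B$ or $B^T$. Its other factors have operator norms bounded in terms of $\lambda$. The derivative is therefore $O((1+\|B\|_{\op})^5)$.

The intermediate matrices have independent centered entries with sub-Gaussian norms $O(n^{-1/2})$, so all moments of their operator norms are bounded. Since the first two moments of the entries agree, Taylor's formula shows that each replacement changes the expectation by $O(n^{-3/2})$. The total change is $O(np\cdot n^{-3/2})=o(p)$, which proves (\ref{true}).

\paragraph{Part 3: A candidate with a small residual is made of few sources.}
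For $y\in\mathcal Y$ put
\[
\beta_i=b_i^Ty,\qquad I(y)=\{i:|\beta_i|>\tau\},\qquad d(y)=1-\sum_{i\in I(y)}\beta_i^2 .
\]
By (a), $|I(y)|\le r$. We show that, whp,
\begin{equation}\label{key}
d(y)^2\le9\,\Phi(y)/\eps\qquad\mbox{for all }y\in\mathcal Y .
\end{equation}
Let $t=\theta/((2+2r)K^2)$. We first prove two bounds that hold uniformly over $\mathcal Y$.

\medskip\noindent\emph{Coefficients of intermediate size.}
For fixed $y$, the $\beta_j$ are independent. Each is a sum of independent centered terms bounded by $2K^2/(\theta n)$, with total variance $1/n$. For $0<u\le\tau$, Bennett's inequality gives
\[
P(|\beta_j|>u)\le2\exp\Big(-\frac{\theta nu}{4K^2}\log\Big(1+\frac{2K^2u}\theta\Big)\Big)\le2e^{-2\nu nu^2},
\qquad\nu=\frac H{16K^2\tau}.
\]
In the last step, the logarithm is at least $(u/(2\tau))\log(1/\theta)$, by concavity and because $\tau\ge\sqrt\theta$. Integration by parts now yields
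\[
E\exp\big(\nu n\beta_j^2\,1\{t/2<|\beta_j|\le\tau\}\big)\le1+4e^{-\nu nt^2/4}.
\]
The product of these $p$ expectations tends to one. Also $\nu\lambda=H/(16\eps)\ge3H$. By Markov's inequality and a union bound over $\mathcal Y$, whp
\begin{equation}\label{middle}
\sum_j\beta_j^2\,1\{t/2<|\beta_j|\le\tau\}\le\lambda\qquad\mbox{for all }y\in\mathcal Y .
\end{equation}

\medskip\noindent\emph{Small coefficients.}
Fix $y\in\mathcal Y$ and a nonrandom set $I$ of at most $r$ indices. Define
\begin{align*}
&x=y-\sum_{i\in I}\beta_ib_i,\qquad S=\supp(y)\cup\bigcup_{i\in I}\supp(b_i),\qquad v=B^Tx,\\
&\Psi=P\big(P^TB_{S^c}^TB_{S^c}P+\lambda I_k\big)^{-1}P^T,
\end{align*}
where $B_{S^c}$ consists of the rows of $B$ outside $S$. Let $v_j'=v_j1\{|v_j|\le t\}$ for $j\notin I$, and $v'_j=0$ for $j\in I$.

Condition on the columns $b_i$, $i\in I$. This fixes $x$ and $S$. Suppose that $\|x\|\le2$ and $\|b_i\|\le2$ for $i\in I$, so that the entries of $x$ are bounded by $(2+2r)K/\sqrt{\theta n}$. Since $x$ is supported in $S$, the vector $v$ depends only on the rows in $S$ and is independent of $\Psi$.

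The $v_j$, $j\notin I$, are independent and symmetric. Each is a sum of independent terms bounded by $1/(tn)$, with total variance at most $4/n$. Bernstein's inequality gives $P(|v_j|>u)\le2e^{-nu^2/9}$ for $u\le t$, so $v'$ satisfies the assumptions of (F5). Further, $E(v'^T\Psi v'\mid\Psi)\le4\,\tr\Psi/n$, $\|\Psi\|_{\op}\le1/\lambda$ and $\|\Psi\|^2\le p/\lambda^2$. Thus
\begin{equation}\label{small}
v'^T\Psi v'\le4\,\tr\Psi/n+1,
\end{equation}
except with probability at most $2e^{-c\lambda^2n/2}$ for large $p$.

There are at most $(p+1)^re^{2Hn}$ pairs $(y,I)$, and $H\le\eps^{51}$ is much smaller than $\lambda^2=\eps^8$. So whp (\ref{small}) holds for all pairs that satisfy the two norm conditions.

\medskip\noindent\emph{Proof of (\ref{key}).}
Assume (a)--(e), (\ref{middle}) and the uniform form of (\ref{small}), and take $I=I(y)$. Then $x^Ty=d(y)$. By (d), uniformly in $y$ and $j$,
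\[
\|x\|^2=d(y)+o(1),\qquad v_j=o(1)\ \ (j\in I),\qquad v_j=\beta_j+o(1)\ \ (j\notin I).
\]
In particular, the norm conditions hold. If $j\notin I$ and $|v_j|>t$, then $t/2<|\beta_j|\le\tau$ and $|v_j|\le2|\beta_j|$. Hence (\ref{middle}) gives $\|v-v'\|^2\le4\lambda+o(1)\le5\lambda$.

Deleting the rows in $S$ changes the inverse matrix in (c) by a matrix of rank at most $|S|$ and operator norm at most $1/\lambda$. As $|S|\le(r+1)s\le\lambda n$, we get $\tr\Psi\le n/\eps+n$. Therefore
\[
\|x\|^2+v^T\Psi v\le4+2v'^T\Psi v'+2\|v-v'\|^2/\lambda\le8/\eps+24\le9/\eps .
\]
Both $x$ and $y$ vanish outside $S$. For every $w\in W_\eps$, the Cauchy--Schwarz inequality gives
\begin{align*}
|d(y)|&=|x^T(y-Bw)+v^Tw|\\
&\le\|x\|\,\|(y-Bw)_S\|+(v^T\Psi v)^{1/2}\big(\|B_{S^c}w\|^2+\lambda\|w\|^2\big)^{1/2}\\
&\le\big(\|x\|^2+v^T\Psi v\big)^{1/2}\big(\|y-Bw\|^2+\lambda\|w\|^2\big)^{1/2}.
\end{align*}
Minimizing over $w$ proves (\ref{key}).

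From now on we work on the event $\mathcal E$ on which (a)--(e) and (\ref{key}) hold.

\paragraph{Part 4: An accepted candidate is close to a single source.}
Let $y$ be accepted. By (\ref{compare}), $\Phi(y)\le3\eps^{3/2}$, and so $d(y)\le6\eps^{1/4}$. In particular, $I=I(y)$ is not empty.

For $i\in I$, let $T_i$ be the part of $\supp(b_i)$ that meets the support of no other $b_j$, $j\in I$. The sets $T_i$ are disjoint. Put
\[
\beta_i'=\sum_{l\in T_i}B_{li}y_l,\qquad\pi_i=\sum_{l\in T_i}y_l^2,
\]
so that $\sum_{i\in I}\pi_i\le1$. By (e), $|\beta_i-\beta_i'|\le2r\theta^2n\cdot2K^2/(\theta n)=4rK^2\theta$. Hence
\begin{equation}\label{overlap}
\sum_{i\in I}|\beta_i^2-\beta_i'^2|\le12r^2K^2\theta\le972\,\eps^2\le\eps .
\end{equation}

Let $i_0\in I$ maximize $|T_i\cap\supp(y)|$. For $i\ne i_0$, this intersection has at most $s/2\le0.6\,\theta n$ points. By (e), it misses at least $0.2\,\theta n$ entries of $b_i$ of modulus at least $a/\sqrt{\theta n}$. The Cauchy--Schwarz inequality and (d) then give
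\[
\beta_i'^2\le(1-a^2/5+o(1))\,\pi_i\quad(i\ne i_0),\qquad\beta_{i_0}'^2\le(1+o(1))\,\pi_{i_0}.
\]
It follows that
\[
\sum_{i\in I}\beta_i'^2\le\beta_{i_0}'^2+(1-a^2/5)(1-\beta_{i_0}'^2)+o(1)=1-\frac{a^2}5(1-\beta_{i_0}'^2)+o(1).
\]
With (\ref{overlap}) and $d(y)\le6\eps^{1/4}$, this gives $1-\beta_{i_0}^2\le C\eps^{1/4}$. Therefore
\begin{equation}\label{pure}
\|y-\mathrm{sign}(\beta_{i_0})\,b_{i_0}\|^2\le C\eps^{1/4}.
\end{equation}

\paragraph{Part 5: The estimated sources.}
By (\ref{pure}) and (d), two accepted vectors have an inner product above $1/2$ in modulus if and only if they have the same index $i_0$. Step 1 of the construction thus keeps exactly one vector for each index that occurs.

Suppose that $\Phi(b_i)\le\eps^{3/2}/8$. Then $\dist(b_i,V_\eps)\le\eps^{3/4}/2$ by (\ref{compare}). By (d) and (e), some $y\in\mathcal Y$ is within $2\eps$ of $b_i$. This $y$ is accepted, and its index is $i$. The number of indices that do not occur is therefore at most
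\[
n_0=\#\{i:\Phi(b_i)>\eps^{3/2}/8\},
\]
and $En_0\le16\eps^{1/2}p$ by (\ref{true}).

Consequently, there is a signed permutation matrix $J$ with $\|Y-BJ\|^2\le C\eps^{1/4}p+2n_0$. By (a), $\|A-B\|^2\le\lambda p$. The map $Y\mapsto\hat A$ is the Frobenius projection on the convex set of matrices with operator norm at most $3$. This set contains $AJ$, so $\|\hat A-AJ\|\le\|Y-AJ\|$. Hence
\begin{equation}\label{sources}
E\big(\|\hat A-AJ\|^2\,1_{\mathcal E}\big)\le C\eps^{1/4}p=C\eta^7p .
\end{equation}

\paragraph{Part 6: The gain matrix.}
The columns of $\hat G^T=\Omega^T\hat\Gamma^T$ lie in $W_\eta$, and $A\hat G^T=\hat A\hat\Pi$ by (\ref{gain}). By (b), $\|\hat G\|_{\op}\le9/\eta$. Put $N=\hat G^T-J\hat\Pi$. Then
\[
\|N\|_{\op}\le10/\eta\qquad\mbox{and}\qquad AN=(\hat A-AJ)\hat\Pi .
\]
Split the columns of $N$ along the eigenspaces of $A^TA$ with eigenvalues at least $\eta^6$ and below $\eta^6$. By (c),
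\[
\|N\|^2\le\eta^{-6}\|AN\|^2+\eta^3p\,\|N\|_{\op}^2\le\eta^{-6}\|\hat A-AJ\|^2+100\,\eta p .
\]
By (b), $V_\eta$ has codimension $n-k_\eta$, so $I_p-\hat\Pi$ has rank at most $n-k_\eta=(\eta+o(1))p$. Hence
\begin{equation}\label{last}
(p-1)\hat D^2\le\|J\hat G-I_p\|^2=\|\hat G^T-J\|^2\le2\|N\|^2+2(n-k_\eta).
\end{equation}
Take expectations on $\mathcal E$ and use (\ref{sources}). Off $\mathcal E$, use $\hat D^2\le1$. We obtain $E\hat D^2\le C\eta+o(1)$, which is the first claim.

For the second claim, take $\eps=\max(\theta,\rho)^{1/52}$. If this exceeds $\eps_0$, the claim is trivial once $C\ge\eps_0^{-1/28}$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Adamczak, R. (2016). A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. \emph{J. Mach. Learn. Res.} 17.

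Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} 27, 1536--1555.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57, 103--128.

Cardoso, J.-F. and Laheld, B. H. (1996). Equivariant adaptive source separation. \emph{IEEE Trans. Signal Process.} 44, 3017--3030.

Chen, Z. and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2010). A new performance index for ICA: properties, computation and asymptotic analysis. In \emph{Latent Variable Analysis and Signal Separation}, 229--236. Springer.

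Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2012). On asymptotics of ICA estimators and their performance indices. arXiv:1212.3953.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 361--379.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Peisakoff, M. P. (1950). \emph{Transformation Parameters}. PhD thesis, Princeton University.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.\ 82.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55, 331--339.

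Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. In \emph{Proc. 25th Annual Conference on Learning Theory}.

Stone, M. (1976). Strong inconsistency from uniform priors. \emph{J. Amer. Statist. Assoc.} 71, 114--116.

Tyler, D. E. (2010). A note on multivariate location and scatter statistics for sparse data sets. \emph{Statist. Probab. Lett.} 80, 1409--1413.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78, 509--521.

\endgroup
\end{document}
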